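\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\newcommand{\layer}{\textsc{Strata}}
\newcommand{\casper}{\textsc{Casper}}
\newcommand{\Sol}{\mathrm{Sol}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\Cons}{\mathrm{Cons}}
\newcommand{\MOD}{\mathrm{MOD}}
\newcommand{\AC}{\mathsf{AC}^0}
\newcommand{\ACC}{\mathsf{ACC}^0}
\newcommand{\TC}{\mathsf{TC}^0}
\newcommand{\Log}{\mathsf{L}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}

\title{\layer: A Constant-Depth Layer and a Dichotomy\\ for Guaranteed Constraint Satisfaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

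\begin{document}
\maketitle

\begin{abstract}
A layer that enforces logical constraints on a neural prediction should be cheap to build and should run in few sequential steps. The recent \casper{} layer guarantees satisfaction, but its compilation can take exponential time and its inference can take one step per variable. We determine, for every finite constraint language, whether these costs can be avoided by a layer that, like \casper, keeps the longest feasible prefix of the prediction. (i) If the language has an edge polymorphism, every satisfiable instance compiles in polynomial time, for any variable ordering and any treewidth, into an $\ACC$ circuit, and hence into a ReLU network of constant depth. (ii) For every other language, no such networks of polynomial size exist unless $\Log\subseteq\TC/\poly$. (iii) Compilation into clauses is polynomial exactly when there is a near-unanimity polymorphism, and unconditionally needs $2^{\Omega(n)}$ clauses otherwise. The main step is a theorem about finite algebras: in any subpower of an algebra with few subpowers, a tuple given on a fixed set of coordinates can be completed in constant depth. This includes the subgroups of $G^n$ for a non-solvable group $G$.
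\end{abstract}

\section{Introduction}

Structured predictions often have to obey rules: a label implies its parent, two treatments exclude each other, a block of symbols satisfies its checksums. Neurosymbolic layers enforce such rules by compiling them once, offline, and then correcting each prediction during the forward pass~\cite{spl,ccn,casper}.

\casper, due to Konathala, Andolfi and Giunchiglia~\cite{casper}, does this for arbitrary constraints over categorical variables. It derives enough clauses to assign the variables in a given order without backtracking, and then gives each variable its most probable feasible value. Two costs limit its scale. The bound on compilation is exponential in the induced width of the ordering, which leads its authors to reformulate two of their three benchmarks. Inference is, in the worst case, sequential in the number of variables. We ask for which kinds of constraints a guaranteed layer can have polynomial size and a depth that does not grow with the problem.

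We answer this question for all finite constraint languages over all finite domains (Table~\ref{tab:main}). The boundary is the existence of an \emph{edge polymorphism}, which characterises the languages with few subpowers~\cite{bimmvw,immvw}. For these languages we construct \layer, a layer of constant depth. Instead of deciding the variables one after another, \layer{} refines the values of all variables together, through a bounded number of successively finer partitions of the domain. It rests on two ideas. First, every refinement splits into a part governed by local conditions, for which we give a parallel selection rule, and a part that is uniquely determined. Second, each determined value is either a table lookup or a telescoping sum in a fixed abelian group, whose terms can all be computed at once.

\begin{table}[t]
\centering
\caption{Worst-case cost of guaranteed satisfaction for a prescribed variable ordering. The entry marked $\dagger$ is classical~\cite{bp,jcc}; the others are proved here.}
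\label{tab:main}
\small
\begin{tabular}{llll}
\toprule
Polymorphisms & Examples & Compiled clauses & Prefix-preserving layer\\
\midrule
Near-unanimity & implications, exclusions & $n^{O(1)}$ $\dagger$ & $\AC$\\
Edge, no near-unanimity & parity, group cosets & $2^{\Omega(n)}$ & $\ACC$, not $\AC$\\
No edge & Horn clauses, 3-SAT & $2^{\Omega(n)}$ & $\Log$-hard\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Definition}

\textbf{Notation.} Let $[n]=\{1,\dots,n\}$. For a tuple $y$, we write $y_I$ for its restriction to the coordinates in $I$, and $y[i\gets c]$ for the result of replacing $y_i$ by $c$. The projection of a relation $R$ onto $I$ is $\pr_IR$.

\textbf{Setting.} Fix a domain $D$ of size $h\ge2$ and a \emph{language} $\Gamma$, i.e., a finite set of relations on $D$. An \emph{instance} $\Pi$ applies relations from $\Gamma$ to variables $Y_1,\dots,Y_n$, whose order is part of the instance. We assume that its solution set $\Sol(\Pi)\subseteq D^n$ is nonempty. A prefix in $D^\ell$ is \emph{feasible} if it extends to a solution.

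A \emph{signed clause} is a disjunction of conditions $Y_i\in S_i$ with $S_i\subseteq D$. A set of signed clauses is \emph{backtrack-free} for $\Pi$ if, for each $\ell$, its clauses on $Y_1,\dots,Y_\ell$ define exactly the feasible prefixes of length $\ell$. The compilation step of \casper{} returns such a set.

A \emph{polymorphism} of $\Gamma$ is an operation on $D$ that, applied coordinatewise, preserves each relation of $\Gamma$. An operation $e$ of arity $k+1\ge3$ is a \emph{$k$-edge} operation if
\begin{equation}\label{eq:edge}
e(y,y,x,x,\dots,x)=e(y,x,y,x,\dots,x)=x,
\end{equation}
and $e$ also returns $x$ when a single $y$ occurs in one of the positions $4,\dots,k+1$ and all other arguments are $x$. An operation of arity $k\ge3$ is a \emph{near-unanimity} (NU) operation if it returns $x$ whenever all but one of its arguments are $x$. Adding a dummy first argument turns it into a $k$-edge operation.

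\begin{example}\label{ex:main}
Boolean implications and pairwise exclusions are preserved by majority, an NU operation. Linear equations modulo a prime are preserved by the $2$-edge operation $e(x,y,z)=y-x+z$. More generally, for a finite group $G$, all cosets of subgroups of $G^r$ are preserved by $yx^{-1}z$.
\end{example}

\textbf{Goal.} We seek a \emph{prefix-preserving layer}: a map $\Lambda:D^n\to\Sol(\Pi)$ such that $\Lambda(x)$ agrees with $x$ on every feasible prefix of $x$. Here $x$ is the coordinatewise argmax of the network. \casper{} has this property. When the perceived symbols come first in the ordering, it says that consistent evidence is kept and completed. Some requirement of this kind is needed, since otherwise a layer could replace every invalid prediction by one stored solution.

We use circuits with gates of unbounded fan-in, constant depth and polynomial size. They are $\AC$ circuits if the gates are AND, OR and NOT, $\ACC$ circuits if counting modulo a fixed integer is also allowed, and $\TC$ circuits if threshold gates are allowed. Each $\ACC$ gate is a piecewise linear function of the sum of its inputs, so an $\ACC$ circuit is computed exactly by a ReLU network of constant depth and polynomial size. Conversely, such networks with weights of polynomial bit length can be evaluated in $\TC$. All constants below may depend on $\Gamma$.

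\begin{theorem}[Dichotomy]\label{thm:main}
Let $\Gamma$ be a finite language.
\begin{enumerate}
\item[(a)] If $\Gamma$ has an edge polymorphism, a polynomial-time algorithm compiles every instance into an $\ACC$ prefix-preserving layer. If $\Gamma$ has an NU polymorphism, the layer can be taken in $\AC$.
\item[(b)] If $\Gamma$ has no edge polymorphism, then, even with unlimited compilation time, it has no $\TC$ prefix-preserving layers unless $\Log\subseteq\TC/\poly$. It has none of bounded fan-in and depth $O(\log n)$ unless $\Log\subseteq\mathsf{NC}^1/\poly$.
\item[(c)] If $\Gamma$ has no NU polymorphism, there are instances with $O(m)$ variables and constraints for which every backtrack-free set has $2^{\Omega(m)}$ signed clauses, and which have no $\AC$ prefix-preserving layers.
\end{enumerate}
\end{theorem}

Part (c) is sharp: with an NU polymorphism of arity $k$, the $O(n^{k-1})$ entailed clauses on fewer than $k$ variables are backtrack-free for every ordering~\cite{bp,jcc}. Section~\ref{sec:layer} establishes (a), and Section~\ref{sec:lower} establishes (b) and (c).

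\section{\layer}\label{sec:layer}

We first treat refinements that satisfy a closure condition, which we call looseness, and then reduce the general case to them.

\subsection{Algebraic Tools}

Let $\bA=(D;e)$, where $e$ is a $k$-edge operation. By adding a dummy last argument we may assume $k\ge3$. In this section a \emph{relation} is a nonempty subalgebra $R\le A_1\times\dots\times A_n$, where each $A_i$ is a quotient of a subalgebra of $\bA$. We always shrink $A_i$ to $\pr_iR$ and restrict its congruences accordingly. For a tuple $\mu=(\mu_i)$ of congruences of the $A_i$, the coordinatewise quotient is $R/\mu$. Since $e$ is idempotent, congruence blocks and fibres of $R\to R/\mu$ are subalgebras. An \emph{atom} is a minimal nonzero congruence. We use four known results.

\begin{enumerate}
\item[(F1)] \cite{bimmvw} The variety generated by $\bA$ is congruence modular and has terms $d,p,s$, with $s$ of arity $k$, satisfying
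\begin{gather*}
p(x,y,y)=x,\qquad p(x,x,y)=d(x,y),\qquad d(x,d(x,y))=d(x,y),\\
s(y,x,\dots,x)=d(x,y),\qquad s(x,y,x,\dots,x)=\dots=s(x,\dots,x,y)=x.
\end{gather*}
\item[(F2)] \cite{fm} In a congruence modular variety the commutator is symmetric, distributes over joins, and satisfies $[\alpha,\beta]\le\alpha\wedge\beta$ and $[\alpha/\delta,\alpha/\delta]=([\alpha,\alpha]\vee\delta)/\delta$ for $\delta\le\alpha$. The equation $[\alpha,\beta]=0$ is the \emph{term condition}: for every polynomial $G$ and tuples $a\mathrel\beta a'$ and $b\mathrel\alpha b'$, if $G(a,b)=G(a',b)$ then $G(a,b')=G(a',b')$. A congruence $\alpha$ is \emph{abelian} if $[\alpha,\alpha]=0$. In an idempotent algebra, each block of an abelian congruence carries an abelian group in which $x-y+z$ commutes with all operations. It is the only term operation $t$ of the block with $t(x,y,y)=t(y,y,x)=x$.
\item[(F3)] \cite[Cor.~4.5]{bbbkz} For a ternary term $f$, a nonempty subalgebra $C\le B$ is \emph{$f$-absorbing} if $f$ takes values in $C$ whenever at least two arguments lie in $C$. Call $B$ \emph{absorption-free} if it has no proper $f$-absorbing subalgebra for any ternary $f$. If $B$ is finite, idempotent and absorption-free and has a Taylor term (an edge term is one), then every subdirect $S\le B^2$ that is connected as a bipartite graph equals $B^2$.
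\item[(F4)] \cite{immvw} Over a fixed finite language with an edge polymorphism, satisfiability can be decided, and a solution found, in polynomial time.
\end{enumerate}

If $x,y$ are related by an abelian congruence, the term condition lets us change the last $k-1$ arguments of $s(y,x,\dots,x)$ to $y$, one at a time, without changing the value. Hence
\begin{equation}\label{eq:abelian}
d(x,y)=y\quad\text{and}\quad p(x,y,z)=x-y+z\qquad\text{on each block of an abelian congruence.}
\end{equation}

We call a map \emph{shallow} if it is computed on its domain by an $\ACC$ circuit with modulus $h!$, where the bounds on depth and size depend only on $\bA$. The relations involved are fixed offline, so the circuit may contain polynomially many precomputed tuples and tables.

\subsection{Loose Case}

We call the pair $(R,\mu)$ \emph{loose} if
\begin{equation}\label{eq:loose}
y\bigl[i\gets d(y_i,c)\bigr]\in R\qquad\text{for all }y\in R,\ i\in[n]\text{ and }c\mathrel{\mu_i}y_i.
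\end{equation}

\begin{example}[Example~\ref{ex:main}, continued]
For majority we can take $d(x,y)=x$, so every pair is loose, although its fibres may be arbitrary 2-SAT instances. For groups $d(x,y)=y$, so a pair is loose exactly when each fibre is a full product of blocks.
\end{example}

In a loose pair, the conditions that $R$ adds to $R/\mu$ are local.

\begin{lemma}[Locality]\label{lem:local}
Let $(R,\mu)$ be loose and $z\in\prod_iA_i$. Then $z\in R$ if and only if $z/\mu\in R/\mu$ and $z_K\in\pr_KR$ whenever $|K|<k$.
\end{lemma}

The proof is in Appendix~\ref{app:local}. Locality gives a fast test, but a layer must also choose a tuple, and choices at different coordinates can conflict. We resolve all conflicts at once by letting each coordinate adopt the absorbing restriction whose set of consequences is lexicographically least.

\begin{lemma}[Selection]\label{lem:select}
If $(R,\mu)$ is loose, an $\AC$ circuit maps each element of $R/\mu$ to one of its preimages in $R$.
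\end{lemma}

The proof is in Appendix~\ref{app:select}.

\subsection{General Case}

Call $(R,\mu)$ \emph{elementary} if every $\mu_i$ is zero or an atom. For such a pair, choose an inclusion-maximal $N\subseteq[n]$ such that factoring the coordinates $j\in N$ by $\mu_j$ is injective on $R$. Let $U$ be the resulting relation, and put $\lambda_i=0$ for $i\in N$ and $\lambda_i=\mu_i$ otherwise. The quotient map then factors as
\begin{equation}\label{eq:split}
R\ \xrightarrow{\ \cong\ }\ U\ \longrightarrow\ U/\lambda=R/\mu.
\end{equation}
For a linear code with every $\mu_i$ full, $[n]\setminus N$ is an information set and $N$ is the set of check symbols.

\begin{lemma}[Splitting]\label{lem:split}
The pair $(U,\lambda)$ is loose.
\end{lemma}

The proof is in Appendix~\ref{app:split}. Lemma~\ref{lem:select} now gives a section of the second map in~\eqref{eq:split}. To invert the first, we need additive coordinates inside the blocks of an abelian congruence.

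\begin{lemma}[Offsets]\label{lem:offset}
Let $B$ be a quotient of a subalgebra of $\bA$, let $\alpha\le\zeta$ be congruences of $B$ with $[\alpha,\zeta]=0$, and let $Z$ be a $\zeta$-block. There are an abelian group $M$ of order at most $h$ and a map $\omega:Z\to M$ such that each $a\in Z$ is determined by $a/\alpha$ and $\omega(a)$, and, for suitable functions $\gamma_d,\gamma_p$ and all $a,b,c\in Z$,
\begin{align}
\omega(d(a,b))&=\omega(b)+\gamma_d(a/\alpha,b/\alpha),\label{eq:offd}\\
\omega(p(a,b,c))&=\omega(a)-\omega(b)+\omega(c)+\gamma_p(a/\alpha,b/\alpha,c/\alpha).\label{eq:offp}
\end{align}
\end{lemma}

This is a form of the description of central extensions in~\cite[Ch.~7]{fm}; Appendix~\ref{app:offset} gives a direct proof. The next lemma is the main step of the construction.

\begin{lemma}[Recovery]\label{lem:recover}
For every elementary pair, the inverse isomorphism $U\to R$ in~\eqref{eq:split} is shallow. It is in $\AC$ if $\bA$ has an NU term.
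\end{lemma}

The proof is in Appendix~\ref{app:recover}. To find the offset of a missing value, we connect two tuples by a path and add up the changes of the offset along it. Following the path would take $n$ steps. Instead, we prescribe its points only in a quotient, lift them independently of each other, and compute the discrepancies between consecutive lifts by a recursion of bounded depth.

\begin{theorem}[Completion]\label{thm:complete}
Let $\bA$ be a finite algebra with an edge term. For every nonempty $R\le\bA^n$ and every $I\subseteq[n]$, there is an $\ACC$ circuit that decides whether its input $x$ lies in $\pr_IR$ and, if so, outputs some $y\in R$ with $y_I=x$. If $\bA$ has an NU term, an $\AC$ circuit suffices. If $R=\Sol(\Pi)$ for an instance over a fixed finite language preserved by $\bA$, the circuit can be constructed from $\Pi$ and $I$ in polynomial time.
\end{theorem}

The proof is in Appendix~\ref{app:complete}. Theorem~\ref{thm:main}(a) follows by running the circuits for the $n+1$ prefixes in parallel and returning the completion of the longest feasible one, as in Algorithm~\ref{alg}.

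\begin{algorithm}[t]
\caption{Compilation and inference with \layer}\label{alg}
\begin{algorithmic}[1]
\Function{Compile}{$\Pi$}
\For{$\ell=0,\dots,n$}
\State $R_{\ell,0}\gets\Sol(\Pi)$; build the test for feasible prefixes of length $\ell$
\For{$r=0,\dots,h-2$}
\State Obtain $R_{\ell,r+1}$ from $R_{\ell,r}$ by factoring each nontrivial coordinate $i>\ell$ by an atom
\State Build $\mathrm{Select}_{\ell,r}$ (Lemma~\ref{lem:select}) and $\mathrm{Recover}_{\ell,r}$ (Lemma~\ref{lem:recover}) for the splitting~\eqref{eq:split}
\EndFor
\EndFor
\EndFunction
\Function{Infer}{$x$}
\For{$\ell=0,\dots,n$ \textbf{in parallel}}
\State Test $x_{[\ell]}$ and set $y^\ell\gets x_{[\ell]}$
\State \textbf{for} $r=h-2,\dots,0$ \textbf{do} $y^\ell\gets\mathrm{Recover}_{\ell,r}(\mathrm{Select}_{\ell,r}(y^\ell))$
\EndFor
\State \Return $y^\ell$ for the largest $\ell$ that passes its test
\EndFunction
\end{algorithmic}
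\end{algorithm}

To output distributions, one applies the single-variable projection of~\cite{casper} to each predicted distribution, with $\Lambda(x)_i$ as the required argmax. The layer can also follow the preferences of the network after the first conflict. Recall that \casper{} gives $Y_i$ its highest-ranked value that is feasible after the earlier choices. We say that it \emph{corrects} $Y_i$ if this is not the argmax.

\begin{corollary}[Agreement with \casper]\label{cor:casper}
Let $\Gamma$ have an edge polymorphism. For every instance and every $t\le n$, one can build in polynomial time a circuit of depth $O(t+1)$, with the gates of $\ACC$, that reads the ranking of the values of each variable and always outputs a solution. This solution is the assignment of \casper{} whenever \casper{} corrects at most $t$ variables.
\end{corollary}

The proof is in Appendix~\ref{app:corollaries}. Depth is thus governed by the number of corrections, and not by the number of variables.

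\section{Lower Bounds}\label{sec:lower}

A function $g:\{0,1\}^m\to\{0,1\}$ \emph{embeds} in $\Pi$ if there is a map $b\mapsto x(b)\in D^\ell$, each coordinate of which depends on at most one bit, such that $g(b)=1$ exactly when $x(b)$ is feasible. Let $\MOD_q$ accept the strings whose number of ones is divisible by $q$.

\begin{proposition}[Connectivity]\label{prop:conn}
If $\Gamma$ has no edge polymorphism, then undirected $s$--$t$ non-connectivity embeds in instances of polynomial size, and $\MOD_2$ on $m\ge3$ bits embeds in an instance with $O(m)$ variables and constraints.
\end{proposition}

\begin{proposition}[Counting]\label{prop:count}
If $\Gamma$ has an edge polymorphism but no NU polymorphism, then for some prime $q$, $\MOD_q$ on $m>q$ bits embeds in an instance with $O(m)$ variables and constraints. This also holds for infinite $\Gamma$.
\end{proposition}

Appendix~\ref{app:lower} proves both propositions and deduces Theorem~\ref{thm:main}(b) and (c). If we consider all subpowers of an algebra, the classification needs no complexity assumption.

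\begin{corollary}[Trichotomy for algebras]\label{cor:tri}
For a finite algebra $\bA$, consider testing and completing tuples in its subpowers as in Theorem~\ref{thm:complete}.
\begin{enumerate}
\item[(i)] If $\bA$ has an NU term, $\AC$ circuits suffice.
\item[(ii)] If $\bA$ has an edge term but no NU term, $\ACC$ circuits suffice and $\AC$ circuits do not.
\item[(iii)] Otherwise, some subpowers of $\bA^n$ need circuits of size $2^{\Omega(n)}$, regardless of depth.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:corollaries}.

\section{Related Work}

Layers with a satisfaction guarantee compile constraints into clauses~\cite{ccn,casper} or into decomposable circuits~\cite{spl}. For clauses, the sufficiency of an NU polymorphism goes back to Baker and Pixley~\cite{bp} and to Jeavons, Cohen and Cooper~\cite{jcc}, who also show that it is necessary for constraints of bounded arity to suffice. Theorem~\ref{thm:main}(c) bounds the number of clauses, whatever their length. Berkholz, Mengel and Wilhelm~\cite{bmw} classify the languages that compile into polynomial-size DNNF. Their class excludes even monotone binary clauses, which have $\AC$ layers here.

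Languages with few subpowers were characterised and shown tractable in~\cite{bimmvw,immvw}, extending the Mal'tsev case~\cite{bd}. Those algorithms repair a tuple one coordinate at a time using stored pairs of tuples, and our recovery step uses pairs of the same kind. Parallel algorithms of polylogarithmic depth are known for permutation groups~\cite{bls}, and Delic and Syed~\cite{ds} report an $\mathsf{NC}^2$ bound for Mal'tsev satisfiability. These results take the instance as part of the input, whereas we compile it first and obtain constant depth. Work on the complexity of evaluating operations over a finite algebra~\cite{barrington,kk} points to the obstacle: over a non-solvable group, multiplying $n$ elements is $\mathsf{NC}^1$-complete. \layer{} never evaluates such a product.

Several ingredients have earlier sources. Lemma~\ref{lem:local} is related to the structure theory of critical relations~\cite{ks,bms}. The alternation between absorbing subalgebras and simple quotients comes from Barto and Kozik~\cite{bk} and Zhuk~\cite{zhuk}, and breaking ties through implied literals recalls the parallel 2-SAT algorithm of Cook and Luby~\cite{cl}. Lemma~\ref{lem:select} carries out these reductions on all coordinates in a bounded number of rounds. Failure of congruence modularity was used for hardness by Bova, Chen and Valeriote~\cite{bcv}, and by Chen and Valeriote~\cite{cv}, who encode Boolean formulas to obtain a learnability dichotomy with the same boundary as ours. Proposition~\ref{prop:conn} follows that approach, using Barto's theorem~\cite{barto} and an argument of Dent, Kearnes and Szendrei~\cite{dks}. Our principal contribution is the matching upper bound, Theorem~\ref{thm:complete}.

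\section{Conclusions}

Assuming $\Log\not\subseteq\TC/\poly$, a finite constraint language has prefix-preserving layers of polynomial size and constant depth exactly when it has an edge polymorphism. When such layers exist, they can be built automatically in polynomial time. Compilation into clauses reaches only the near-unanimity languages, and modular counting is enough to reach all the others.

\appendix

\section{Limitations}

The results are asymptotic, and we report no experiments. The depth of \layer{} and the degree of its size bound depend on $\Gamma$ and may be large. The lower bounds concern worst-case instances with a prescribed ordering, so particular instances or better orderings can be easier. Theorem~\ref{thm:main}(b) is the only part of the theorem that needs a complexity assumption.

Like \casper, \layer{} need not return a nearest solution, and its output distributions are only piecewise differentiable. It also need not reproduce all of \casper's later choices. No circuits of polynomial size and polylogarithmic depth can do so unless $\mathsf P\subseteq\mathsf{NC}/\poly$, by the argument for lexicographically first independent sets~\cite{cook}. Indeed, order the inputs and gates of a NOR circuit topologically, forbid a gate and any of its inputs from both being $1$, and let every gate prefer $1$. Then \casper{} evaluates the circuit.

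\section{Proof of Lemma~\ref{lem:local}}\label{app:local}

\begin{proof}
The conditions are clearly necessary. Suppose that they hold and $z\notin R$. Call a pair of sets $J\subseteq K\subseteq[n]$ \emph{bad} if no $y\in R$ has $y_i=z_i$ on $J$ and $y_i\mathrel{\mu_i}z_i$ on $K$. The pair $([n],[n])$ is bad; choose a bad pair with $|J|+|K|$ least. The two conditions give $J\neq\emptyset$ and $|K|\ge k$.

Let $P$ be $\pr_KR$ with each coordinate $i\in K\setminus J$ factored by $\mu_i$, and let $\bar z\notin P$ be the corresponding image of $z$. Choose distinct $i_1,\dots,i_k\in K$ with $j:=i_1\in J$. Since $(J\setminus\{j\},K)$ is not bad, some $w^1\in P$ agrees with $\bar z$ outside $j$ and has $w^1_j\mathrel{\mu_j}z_j$. For $l\ge2$, since $(J\setminus\{i_l\},K\setminus\{i_l\})$ is not bad, some $w^l\in P$ agrees with $\bar z$ outside $i_l$.

Put $b=d(z_j,w^1_j)$. By (F1), $u=s(w^1,\dots,w^k)=\bar z[j\gets b]$ lies in $P$. By looseness, so does $v=w^2[j\gets b]$. Then
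\[
e(v,u,w^2,w^3,\dots,w^k)=\bar z.
\]
At $i_1$ and $i_2$ this is~\eqref{eq:edge}, at $i_3,\dots,i_k$ it is given by the remaining edge identities, and elsewhere it is idempotence. Hence $\bar z\in P$, a contradiction.
\end{proof}

\section{Proof of Lemma~\ref{lem:select}}\label{app:select}

\begin{proof}
The \emph{profile} of a relation is the list of its projections onto fewer than $k$ coordinates. It has $O(n^{k-1})$ bits. Call $F$ \emph{fully loose} if it is loose with respect to the full congruences on its domains $C_i=\pr_iF$. This property passes to projections, to coordinatewise quotients, and to nonempty intersections with products of subalgebras. Applying Lemma~\ref{lem:local} to the projections of $F$ shows that all its projections onto at most $k+1$ coordinates can be computed from its profile in $\AC$.

The circuit maintains the profile of a nonempty, fully loose relation $F$ contained in the given fibre, and shrinks $F$ to a single tuple. It uses three steps.

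\emph{1. Passing to a fibre.} Let $(S,\theta)$ be loose and let $F$ be the fibre over $\bar x\in S/\theta$. By~\eqref{eq:loose}, $F$ is fully loose. For $|J|<k$, let $S^J$ be $S$ with only the coordinates outside $J$ factored by $\theta$. It is loose for the congruences $\theta_i$ on $J$ and zero elsewhere. A tuple $a\in\prod_{i\in J}\bar x_i$ lies in $\pr_JF$ if and only if $(a,\bar x_{[n]\setminus J})\in S^J$. By Lemma~\ref{lem:local}, this is a conjunction of $O(n^{k-1})$ conditions, each reading boundedly many bits of $\bar x$, $\theta$ and the profile of $S$. So the profile of $F$ is computed in $\AC$. We begin by applying this to $(R,\mu)$, whose profile is stored.

\emph{2. Absorbing restrictions.} Fix a ternary term $f$. A \emph{literal} is a pair $L=(i,C)$ with $C$ a proper $f$-absorbing subalgebra of $C_i$; it is satisfied by $y$ if $y_i\in C$. Let $\Cons(L)$ be the set of literals satisfied by every $y\in F$ that satisfies $L$. View these sets as bit strings, indexed in a fixed order by all pairs $(i,C)$ with $C\subseteq A_i$, and order them lexicographically. This order extends inclusion. Two literals at the same coordinate with equal $\Cons$ imply each other, and so coincide.

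At each coordinate that has a literal, let $(i,C_i')$ be the one with least $\Cons$. At the other coordinates put $C_i'=C_i$. These choices are made in $\AC$ from the profile. Let $F'=F\cap\prod_iC_i'$.

Any two chosen literals $L=(i,C_i')$ and $L'=(j,C_j')$ are jointly satisfiable in $F$. To see this, assume $\Cons(L)\le\Cons(L')$. The set $E=\{y_j:y\in F,\ y_i\in C_i'\}$ is an $f$-absorbing subalgebra of $C_j$. If $E=C_j$, we are done. Otherwise $(j,E)$ is a literal implied by $L$, so $\Cons(j,E)\le\Cons(L)\le\Cons(L')$. The choice of $L'$ then forces $E=C_j'$.

Next, for any subalgebra $H\le F$, if every two of the conditions $y_i\in C_i'$ can be met in $H$, then all of them can. This follows by induction on the number of conditions: given at least three, take three tuples of $H$ that each meet all but one of them, omitting a different one each time, and apply $f$.

Taking $H=F$ gives $F'\ne\emptyset$. Taking $H=\{y\in F:y_J=a\}$ shows that $a\in\pr_JF'$ if and only if, for all $i,j$, some $y\in F$ has $y_J=a$, $y_i\in C_i'$ and $y_j\in C_j'$. For $|J|<k$ this involves at most $k+1$ coordinates at a time, so the profile of $F'$ is computed in $\AC$.

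A \emph{sweep} replaces $F$ by $F'$ once for each of the finitely many ternary term operations of $\bA$. Since $\pr_iF'$ is $f$-absorbing in $C_i$, a sweep leaves absorption-free domains unchanged. It strictly shrinks every other domain. After $h$ sweeps, all domains are therefore absorption-free.

\emph{3. Simple quotients.} We first record two consequences of the definitions and (F3). A product $B_1\times B_2$ of absorption-free algebras is absorption-free: an absorbing subalgebra projects onto $B_1$, and each of its slices is absorbing in $B_2$, hence full. Consequently, a connected subdirect $S\le B_1\times B_2$ is full, by (F3) applied to the connected subdirect relation $\{((a,b),(a',b')):(a,b')\in S\}$ on $B_1\times B_2$.

Now let all $C_i$ be absorption-free. Ignore the coordinates with $|C_i|=1$, and at the others choose a maximal proper congruence $\rho_i$. The algebras $B_i=C_i/\rho_i$ are simple and absorption-free, and $G=F/\rho$ is fully loose. Call two coordinates equivalent if the projection of $G$ onto them is the graph of a bijection, and call the first coordinate of each class its \emph{leader}. We claim that $G$ projects onto the full product over the leaders.

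Otherwise, let $K$ be a minimal set of leaders with $\pr_KG$ not full, so that $|K|\ge2$. For $i\in K$, view $\pr_KG$ as a proper subdirect relation between $B_i$ and $P_i=\prod_{l\in K\setminus\{i\}}B_l$. It is not connected. Lying in the same component is therefore a proper congruence of $B_i$, and so it is equality. Hence $\pr_KG$ is the graph of a surjective homomorphism $P_i\to B_i$. As coordinate $i$ is determined by the others, looseness gives $d(a,c)=a$ on $B_i$. This holds for every $i\in K$, so $s$ is an NU operation on $P_i$, and the congruence lattice of $P_i$ is distributive. Let $\delta$ be the kernel of $P_i\to B_i$ and let $\eta_l$ be the projection kernels. Then $\delta=\bigwedge_l(\delta\vee\eta_l)$, and since $\delta$ is maximal, $\eta_l\le\delta$ for some $l$. The induced surjective homomorphism $B_l\to B_i$ is a bijection by simplicity. Thus $l$ and $i$ are equivalent, a contradiction.

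We can therefore give each leader a default value and read off the other values from the binary projections. This produces an element of $G$ in $\AC$. Passing to its fibre in $F$, by Step~1, strictly shrinks every domain with more than one element.

After $h$ repetitions of Steps~2 and~3, all domains are singletons, and the profile displays the required tuple.
\end{proof}

\section{Proof of Lemma~\ref{lem:split}}\label{app:split}

\begin{proof}
Condition~\eqref{eq:loose} is trivial for $i\in N$. For $i\notin N$, let
\[
T=\{(u_i,v_i): u,v\in U\text{ agree outside }i\text{ and }u_i\mathrel{\mu_i}v_i\}.
\]
This is a reflexive and symmetric subalgebra of $A_i^2$ contained in $\mu_i$. By maximality of $N$, it is not the diagonal. Its transitive closure is a nonzero congruence, and hence equals the atom $\mu_i$.

We show that $(a,d(a,c))\in T$ whenever $a\mathrel{\mu_i}c$, by induction along a $T$-path from $a$ to $c$. This is clear for $c=a$. Suppose that it holds for $c$ and that $(c,c')\in T$. Put $b=d(a,c)$ and $b'=d(a,c')$. Then $T$ contains $(a,a)$, $(b,a)$ and $(b,b')$, and so it contains
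\[
\bigl(p(a,b,b),\,p(a,a,b')\bigr)=(a,d(a,b'))=(a,b').
\]
Finally, let $y\in U$, $a=y_i$, $c\mathrel{\mu_i}a$ and $b=d(a,c)$. If $u,v$ witness $(a,b)\in T$, then $y[i\gets b]=p(y,u,v)\in U$.
\end{proof}

\section{Proof of Lemma~\ref{lem:offset}}\label{app:offset}

\begin{proof}
The congruence $\alpha$ is abelian, so~\eqref{eq:abelian} holds on its blocks. We first show that, for every $r$-ary term $f$ and all $a,b,c\in Z^r$ with $b\mathrel\alpha c$ coordinatewise,
\begin{equation}\label{eq:commute}
f\bigl(p(a_1,b_1,c_1),\dots,p(a_r,b_r,c_r)\bigr)=p\bigl(f(a),f(b),f(c)\bigr).
\end{equation}
With $b$ fixed, write the left side as $u(a,c)$ and the right side as $v(a,c)$. Then $u(x,b)=v(x,b)=f(x)$ for all $x$, and $u(b,c)=v(b,c)=f(c)$. Put $u_0=u(a,c)$ and $G(x,y)=p(u_0,u(x,y),v(x,y))$. Since $G(a,b)=u_0=G(b,b)$, the term condition gives $G(a,c)=G(b,c)=u_0$. On the other hand, $G(a,c)=d(u_0,v(a,c))=v(a,c)$, because both arguments of $d$ are $\alpha$-related to $f(a)$. This proves~\eqref{eq:commute}.

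Fix $o\in Z$, and let $M$ be its $\alpha$-block, regarded as a group with zero $o$. For $b\mathrel\alpha c$ in $Z$, put $\partial(b,c)=p(o,b,c)\in M$. By~\eqref{eq:commute}, $\partial$ is a homomorphism from $\alpha\cap Z^2$ to $M$. For $a,b,c$ in one $\alpha$-block, \eqref{eq:commute} also gives
\begin{gather*}
\partial(a,b)+\partial(b,c)=p\bigl(\partial(a,b),\partial(b,b),\partial(b,c)\bigr)=\partial\bigl(p(a,b,b),p(b,b,c)\bigr)=\partial(a,c),\\
p(b,o,\partial(b,c))=p\bigl(p(b,b,b),p(o,b,b),p(o,b,c)\bigr)=p(b,b,c)=c.
\end{gather*}
Choose a representative of each $\alpha$-block, let $\hat a$ be the representative of $a/\alpha$, and define $\omega(a)=\partial(\hat a,a)$. The second line recovers $a$ from $\hat a$ and $\omega(a)$. For $c=f(a_1,\dots,a_r)$, the first line gives
\[
\omega(c)=\partial\bigl(\hat c,f(\hat a_1,\dots,\hat a_r)\bigr)+f\bigl(\omega(a_1),\dots,\omega(a_r)\bigr).
\]
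The first summand depends only on the blocks $a_i/\alpha$. Taking $f=d$ and $f=p$, and using~\eqref{eq:abelian} on $M$, completes the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem:recover}}\label{app:recover}

\begin{proof}
We use induction on $m=\max_i|A_i/\mu_i|\le h$. Fix $j\in N$ with $\mu_j\ne0$, and let $\varphi:U\to A_j$ be the $j$th coordinate of the inverse isomorphism. It is a surjective homomorphism with $\varphi(y)/\mu_j=y_j$. It suffices to show that $\varphi$ is shallow, as all such $j$ can be treated in parallel.

\emph{Case 1: $\mu_j$ is not abelian.} Let $\eta_i$ be the projection kernels of $U$ and $\delta=\ker\varphi$. Then $\eta_j$ covers $\delta$, and $\delta\vee[\eta_j,\eta_j]=\eta_j$. If $\alpha,\beta\le\eta_j$ and neither lies below $\delta$, then (F2) gives
\[
\delta\vee(\alpha\wedge\beta)\ \ge\ \delta\vee[\alpha,\beta]\ =\ \delta\vee[\delta\vee\alpha,\delta\vee\beta]\ =\ \eta_j,
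\]
so $\alpha\wedge\beta\not\le\delta$. Since $\bigwedge_i(\eta_i\wedge\eta_j)=0$, some $i$ has $\eta_i\wedge\eta_j\le\delta$. Thus $\varphi(y)$ is a function of $(y_i,y_j)$, which we store as a table.

If $\bA$ has an NU term, we may take it as $s$, with $d$ and $p$ the first projections. Then~\eqref{eq:abelian} excludes abelian atoms, so only Case~1 occurs. This proves the $\AC$ claim.

\emph{Case 2: $\mu_j$ is abelian.} Let $\zeta\ge\mu_j$ be the largest congruence of $A_j$ with $[\mu_j,\zeta]=0$. The $\zeta$-block $Z$ of $\varphi(y)$ can be read from $y_j$, so we build a separate circuit for each $Z$. Let $Q_0=\varphi^{-1}(Z)$. Apply Lemma~\ref{lem:offset} with $\alpha=\mu_j$, and put $\psi=\omega\circ\varphi:Q_0\to M$. Since $y_j$ and $\psi(y)$ determine $\varphi(y)$, it remains to compute $\psi$.

\emph{A tower with shallow sections.} The relation $Q_0$ is cut out of $U$ by a condition on coordinate $j$, and $\lambda_j=0$. Hence $(Q_0,\lambda)$ is loose by Lemma~\ref{lem:split}. Put $U_0=Q_0$, $\lambda^0=\lambda$ and $Q_1=Q_0/\lambda$. The domains of $Q_1$ have size at most $m$. For $1\le r<m$, obtain $Q_{r+1}$ from $Q_r$ by factoring every nontrivial coordinate by an atom. Then $Q_m$ is a single point. Split each of these steps as in~\eqref{eq:split}:
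\[
Q_r\ \xrightarrow{\ \cong\ }\ U_r\ \longrightarrow\ U_r/\lambda^r=Q_{r+1},\qquad (U_r,\lambda^r)\text{ loose}.
\]
For $r\ge1$ the domains of $Q_{r+1}$ have size at most $m-1$, so $U_r\to Q_r$ is shallow by induction. When $m=1$ there is no such $r$, and no inductive hypothesis is used. For $0\le r<m$, let $\pi_r:Q_0\to U_r$ be the quotient map. Composing these inverses with the sections from Lemma~\ref{lem:select} gives a shallow map $\sigma_r:U_r\to Q_0$ with $\pi_r\circ\sigma_r=\mathrm{id}$.

\emph{Differences of offsets.} For $x,t\in Q_0$ with the same image in $Q_r$, define
\[
\Delta_r(x,t)=\psi(t)-\psi(x).
\]
We show that $\Delta_r$ is shallow for $r=0,\dots,m$. Clearly $\Delta_0=0$. Suppose that $\Delta_r$ is shallow, where $r<m$.

Offline, for each triple $(i,a,b)$, look for $u,v\in Q_0$ such that $\pi_r(u)$ and $\pi_r(v)$ agree outside $i$ and take the values $a$ and $b$ at $i$. If there is such a pair, store one, together with $\psi(u)$ and $\psi(v)$. This takes $O(n)$ pairs.

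Now let $x,t$ have the same image in $Q_{r+1}$. Put $w=d(x,t)\in Q_0$, and write $x',t',w'$ for the images of $x,t,w$ under $\pi_r$. For each $i$ we have $w_i'=d(x_i',t_i')$ and $t_i'\mathrel{\lambda^r_i}x_i'$. By looseness, all the tuples
\[
g^i=(w_1',\dots,w_i',x_{i+1}',\dots,x_n'),\qquad 0\le i\le n,
\]
lie in $U_r$. Put $z^0=x$, $z^n=w$, and $z^i=\sigma_r(g^i)$ for $0<i<n$. For each $i\in[n]$, the tuples $z^{i-1},z^i$ show that a pair $(u^i,v^i)$ has been stored for $(i,x_i',w_i')$. Let
\[
q^i=p(z^{i-1},u^i,v^i)\in Q_0.
\]
By (F1), $\pi_r(q^i)$ agrees with $g^{i-1}$ outside $i$, and its $i$th coordinate is $p(x_i',x_i',w_i')=d(x_i',w_i')=w_i'$. Hence $\pi_r(q^i)=g^i=\pi_r(z^i)$, so $\Delta_r(q^i,z^i)$ is defined. By~\eqref{eq:offp},
\[
\psi(z^i)-\psi(z^{i-1})=\Delta_r(q^i,z^i)+\psi(v^i)-\psi(u^i)+\gamma_p(z^{i-1}_j,u^i_j,v^i_j).
\]
The left sides sum to $\psi(w)-\psi(x)$, and $\psi(w)=\psi(t)+\gamma_d(x_j,t_j)$ by~\eqref{eq:offd}. Therefore
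\begin{equation}\label{eq:telescope}
\Delta_{r+1}(x,t)=-\gamma_d(x_j,t_j)+\sum_{i=1}^n\Bigl(\Delta_r(q^i,z^i)+\psi(v^i)-\psi(u^i)+\gamma_p(z^{i-1}_j,u^i_j,v^i_j)\Bigr).
\end{equation}
Each $g^i$ is obtained directly from $x$ and $t$. Evaluating~\eqref{eq:telescope} thus takes at most $n$ parallel calls to $\sigma_r$, then $n$ parallel calls to $\Delta_r$, some table lookups, and one sum in $M$. The sum is found by counting the occurrences of each element modulo $h!$. So $\Delta_{r+1}$ is shallow.

As $Q_m$ is a point, $\Delta_m$ is defined on all pairs. For one stored $y^0\in Q_0$ we obtain $\psi(y)=\psi(y^0)+\Delta_m(y^0,y)$. Both inductions have at most $h$ stages, so the depth is constant and the size is polynomial.
\end{proof}

\section{Proof of Theorem~\ref{thm:complete}}\label{app:complete}

\begin{proof}
Replace $\bA$ by its reduct to the edge operation, taking this operation to come from an NU term if there is one. The relation $R$ is still a subpower.

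\emph{Completion.} Let $R_0=R$, and obtain $R_{r+1}$ from $R_r$ by factoring each nontrivial coordinate outside $I$ by an atom. Each step is elementary, and $R_{h-1}$ is $\pr_IR$ padded with trivial coordinates. Lemmas~\ref{lem:select}, \ref{lem:split} and~\ref{lem:recover} give a shallow section of each map $R_r\to R_{r+1}$. Their composition completes every $x\in\pr_IR$.

\emph{Testing.} First check that $x_i\in\pr_iR$ for all $i\in I$. Let $P_0=\pr_IR$, and obtain $P_{r+1}$ from $P_r$ by factoring every nontrivial coordinate by an atom, so that $P_{h-1}$ is a point. Let $x^r$ be the coordinatewise image of $x$ at stage $r$. Split the step as $P_r\to U_r\to P_{r+1}$, and let $\tilde x^r$ be the image of $x$ in the domains of $U_r$. Provided that $x^{r+1}\in P_{r+1}$, we have $x^r\in P_r$ if and only if $\tilde x^r$ satisfies the local conditions of Lemma~\ref{lem:local} for $U_r$ and the recovery circuit maps $\tilde x^r$ to $x^r$. We make these tests for all $r$ in parallel. By downward induction on $r$, they all succeed exactly when $x\in P_0$.

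With an NU term, all the circuits used are in $\AC$.

\emph{Construction time.} Every relation in the construction is obtained from $R=\Sol(\Pi)$ by restricting coordinates to subalgebras and factoring them by congruences; projecting a coordinate away amounts to factoring it by the full congruence. The recursion has constant depth and polynomial branching, so polynomially many such relations occur. For each one we need projections of bounded arity, injectivity tests to choose $N$ greedily, and the stored tuples with their values of $\psi$. The table in Case~1 of Appendix~\ref{app:recover} is read from a binary projection.

Each of these tasks reduces to polynomially many searches for a solution of one or two copies of $\Pi$, with extra constraints that are subalgebras of $\bA$ or $\bA^2$. For example, factoring fails to be injective exactly when, for some $i$ and $a\ne b$, two tuples with the same image take the values $a$ and $b$ at $i$. Values of $\psi$ are read from the solutions found. All these constraints belong to a fixed finite language preserved by $e$, so (F4) applies.
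\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

Let $\bB$ be the algebra of all idempotent polymorphisms of $\Gamma$, and let $\mathcal W$ be the variety it generates.

\paragraph{Encoding.} Fix finitely many finite algebras in $\mathcal W$ and finitely many subalgebras of finite products of them. Consider a system of $N$ constraints built from these relations, in which some variables are pinned to values that each depend on at most one bit of $b$. Let $g(b)=1$ if the system is satisfiable, and suppose that every setting of two bits extends to an input accepted by $g$. Then $g$ embeds in an instance over $\Gamma$ with $O(N)$ variables and constraints.

Indeed, each finite algebra in $\mathcal W$ is a quotient of a finite subpower of $\bB$. The preimages of our relations are subpowers of $\bB$, so they have primitive positive definitions from $\Gamma$, equality and constants~\cite{geiger}. Substitute these definitions, represent each pinned value by a fixed preimage, and treat the constants as pinned variables. Then merge the variables joined by equalities. Two pinned variables that are merged have equal values on every accepted input, and hence, by the assumption on pairs of bits, on every input. Placing the pinned variables first gives the embedding. The instance is satisfiable because $g$ accepts some input.

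\begin{proof}[Proof of Proposition~\ref{prop:conn}]
The operations of $\bB$ are the polymorphisms of finitely many relations, namely those of $\Gamma$ and the singletons. Barto~\cite{barto} proved that such an algebra has an edge term if it generates a congruence modular variety. So $\mathcal W$ is not congruence modular. Take the free algebra of $\mathcal W$ on $x,y,z,w$, and let $\alpha,\beta,\gamma$ be the congruences generated by
\[
\{(y,z)\},\qquad\{(x,y),(z,w)\},\qquad\{(x,w),(y,z)\},
\]
respectively. By Day's criterion for modularity~\cite{day}, $(x,w)\notin\theta:=\alpha\vee(\beta\wedge\gamma)$.

Let $E$ and $V$ be the free algebras of $\mathcal W$ on $\{\mathsf{on},\mathsf{off}\}$ and on $\{x,w\}$. Both are finite. Let $S\le E\times V\times V$ be generated by
\[
(\mathsf{on},x,x),\qquad(\mathsf{on},w,w),\qquad(\mathsf{off},a,c)\quad\text{for }a,c\in\{x,w\}.
\]
We claim that $(\mathsf{on},a,c)\in S$ implies $a\mathrel\theta c$. For such a triple there is a term $f$ satisfying $f(x,x,y,y,y,y)=x$ such that $a$ and $c$ both have the form $f(x,w,u)$ with $u\in\{x,w\}^4$. Obtain $u'$ from $u$ by replacing $x$ by $y$ and $w$ by $z$. Then $f(x,w,u)\mathrel\beta f(x,w,u')$, and both elements are $\gamma$-related to $x$. Also $f(x,w,u')\mathrel\alpha f(x,w,y,y,y,y)$. So the $\theta$-class of $f(x,w,u)$ does not depend on $u$, which proves the claim.

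Given an undirected graph with terminals $s,t$, introduce a $V$-valued variable $Z_v$ for each vertex, and pin $Z_s=x$ and $Z_t=w$. For each edge $uv$, add $S(X_{uv},Z_u,Z_v)$, with $X_{uv}$ pinned to $\mathsf{on}$ or $\mathsf{off}$. If the edges that are on connect $s$ to $t$, the claim shows that the system is unsatisfiable. Otherwise it is satisfied by giving the value $x$ to the component of $s$ and the value $w$ to all other vertices.

For non-connectivity, use a complete graph containing $t$, attach $s$ to another of its vertices by a path of length two, and give each edge its own bit. Two edges cannot connect $s$ to $t$, so the encoding applies. Switching the attached path on leaves the usual problem.

For $\MOD_2$, use the vertices $\{0,\dots,m\}\times\{0,1\}$, and switch on the edge from $(i-1,a)$ to $(i,c)$ exactly when $b_i=a\oplus c$. The terminals $(0,0)$ and $(m,1)$ are disconnected exactly when $b$ has even weight. The encoding applies because $m\ge3$.
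\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
The variety $\mathcal W$ is congruence modular. It is not congruence distributive, since distributivity and an edge term together give an NU term~\cite{bimmvw}. By~\cite{jonsson}, its free algebra on three generators, which is finite, has a non-distributive congruence lattice. As the commutator distributes over joins, this algebra has congruences with $[\alpha,\beta]<\alpha\wedge\beta$. Then $(\alpha\wedge\beta)/[\alpha,\beta]$ is a nonzero abelian congruence of a quotient.

Let $M$ be a nontrivial block of this congruence. By (F2), $M$ is a finite algebra in $\mathcal W$ carrying an abelian group, and the equation $x-y+z=w$ defines a subalgebra of $M^4$. Choose $c\in M$ of prime order $q$. Impose $Z_{i-1}-O+X_i=Z_i$ for $i\in[m]$, and pin $O=Z_0=Z_m=0$ and $X_i=b_ic$. This system is satisfiable exactly when $q$ divides $\sum_ib_i$. The encoding applies because $m>q$. Finiteness of $\Gamma$ was not used.
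\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
A prefix-preserving layer decides whether a prefix is feasible: pad the prefix arbitrarily, apply the layer, and check whether the prefix is unchanged. So it computes every embedded function with only $\AC$ overhead. Undirected connectivity is $\Log$-hard~\cite{cm}, even under $\AC$ reductions, by forgetting the directions in the configuration graph of a deterministic machine. Part (b) therefore follows from Proposition~\ref{prop:conn}.

For (c), Propositions~\ref{prop:conn} and~\ref{prop:count} give a prime $q$ such that $\MOD_q$ on $m$ bits embeds in an instance of size $O(m)$. Since $\MOD_q\notin\AC$~\cite{smolensky}, these instances have no $\AC$ layers.

Now take a backtrack-free set for such an instance, and substitute $x(b)$ into its clauses on the first $\ell$ variables. Each signed clause becomes a Boolean clause or a tautology, so we obtain a CNF for $\MOD_q$. A clause of this CNF that is not a tautology omits at most $q-2$ bits, since with $q-1$ free bits one could falsify it by an accepted input. Each clause therefore excludes at most $2^{q-2}$ inputs. Flipping the first bit maps accepted inputs injectively to rejected ones, so at least $2^{m-1}$ inputs must be excluded. Hence there are at least $2^{m-q+1}$ clauses.
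\end{proof}

\section{Proofs of Corollaries~\ref{cor:casper} and~\ref{cor:tri}}\label{app:corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:casper}]
Start from the argmax assignment $x$. In one round, use Theorem~\ref{thm:complete} to test all prefixes $(x_1,\dots,x_{i-1},c)$, for $i\in[n]$ and $c\in D$, in parallel. If $x$ is not a solution, find the least $i$ with $x_{[i]}$ infeasible and replace $x_i$ by its highest-ranked feasible value. A round has constant depth, and by induction round $r$ performs the $r$th correction of \casper, if there is one. After $t$ rounds, apply the layer of Theorem~\ref{thm:main}(a), which returns a solution and leaves solutions unchanged.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tri}]
The upper bounds are Theorem~\ref{thm:complete}. For the lower bound in (ii), apply Proposition~\ref{prop:count} to the set of all subpowers of $\bA$, whose polymorphisms are the term operations of $\bA$, and use $\MOD_q\notin\AC$. For (iii), an algebra without an edge term has $2^{2^{\Omega(n)}}$ subpowers of arity $n$~\cite[Thm.~3.12]{bimmvw}. Distinct subpowers need distinct membership tests, and there are only $2^{\poly(S)}$ circuits of size $S\ge n$.
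\end{proof}

\end{document}
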